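# Lower bounds for two modified conjugate gradient methods, with application to kernel mode estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehamdia, Chaib and Bechouat proposed the conjugate gradient methods MCB1 and MCB2 and used them to maximize a kernel density estimate built from $n$ standard normal points in $\mathbb R^n$. We prove lower bounds on this random problem, for unrestarted runs from $(a,\dots,a)$, $0<|a|\le1$, with strong Wolfe parameter $\sigma\le1/8$. With probability tending to one, both methods stall after their first step. For the Gaussian kernel with bandwidth of constant order, the stall lasts $\Omega(n)$ iterations under every strong Wolfe search and $e^{\Omega(n)}$ iterations under exact search, although at a small error. For the product Epanechnikov kernel with bandwidth $20\sqrt{\log n}\le h\le n^{1/7}$, the counts are $\Omega(n/h^2)$ and $e^{\Omega(n/h^2)}$, and the density at the stalled iterates is a vanishing fraction of its maximum. In the Gaussian case we find the sharp exponent for steps that do not cross a valley, and we show that four competing methods escape in a bounded number of such steps. The sharp results follow from a two-sided estimate for well-conditioned log-concave densities, which expresses the iteration count through the errors of the line search.

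## 1. Introduction

Conjugate gradient (CG) methods solve $\min\{f(x):x\in\mathbb R^n\}$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0, \tag{1.1}$$

where $g_k=\nabla f(x_k)$. The step $\alpha_k>0$ usually satisfies the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.2}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{1.3}$$

Put $y_k=g_{k+1}-g_k$. The Fletcher–Reeves (FR) [7] and Dai–Yuan (DY) [3] parameters are

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Let $\xi_k$ and $\theta_k$ be the angles that $g_{k+1}$ makes with $g_k$ and $d_k$. Zhang [15] multiplied these parameters by $1-|\cos\xi_k|$, obtaining NPRP and NHS. Dai and Wen [4] added $\mu|g_{k+1}^Td_k|$ to Zhang's denominators, obtaining DPRP and DHS; this damping term appears earlier in [14]. Mehamdia, Chaib and Bechouat [11] proposed

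$$\beta_k^{MCB1}=\frac{\nu_k\|g_{k+1}\|^2}{d_k^Ty_k+\mu|g_{k+1}^Td_k|},\qquad
\beta_k^{MCB2}=\frac{\nu_k\|g_{k+1}\|^2}{\|g_k\|^2+\mu|g_{k+1}^Td_k|}, \tag{1.4}$$

where $\nu_k=1-\rho|\cos\xi_k||\cos\theta_k|\cos\theta_k$, $\rho\in[0,1]$ and $\mu>1+\rho$. Their theorems concern sufficient descent and $\liminf\|g_k\|=0$, and give no rate. Their main application is kernel mode estimation, where they report that the MCB methods beat NHS and NPRP.

The closest earlier work is due to Powell [13]. He observed that a short FR step tends to be followed by other short steps, and that a bad search angle persists on a two-dimensional quadratic; see also [9, 12]. That mechanism underlies our results. The sensitivity of CG methods to nonlinear rescaling of the objective is also classical [2]. Das Gupta, Freund, Sun and Taylor [5] gave nonasymptotic bounds and few-step worst-case examples for FR on strongly convex functions. Recent counterexamples treat the Hestenes–Stiefel method [6] and vector versions of FR and DY [10]. In these negative theorems the objective or the initial direction is chosen adversarially. We know of no earlier exponential lower bound for a CG method, started along the negative gradient, on a random statistical problem.

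We prove such a bound on the test problem of [11]. Let $\Delta$ denote, to leading order, the logarithm of the ratio between the maximal density and the density at $x_0$. In the well-conditioned log-concave setting of Section 3, if the first step does not nearly solve the problem, the counts for a fixed accuracy are as follows.

| Method and line search | Iterations |
|---|---|
| MCB1 or MCB2, exact | $\exp(2\Delta+O(\log\Delta))$ |
| FR or DY, any strong Wolfe | $\exp(2\Delta+O(\log\Delta))$ |
| MCB1, best possible strong Wolfe | $(\Delta+O(\log\Delta))/\log(1+\mu\sigma)$ |
| NPRP, NHS, DPRP or DHS, any strong Wolfe | at most $\Delta+O(\log\Delta)$ |
| Steepest descent, any strong Wolfe | $O(\log\Delta)$ |

The third count is attained by the *least* accurate steps that (1.3) permits. In the Gaussian test problem of [11], $\Delta$ is proportional to the dimension.

Section 2 derives an identity for the search directions. Section 3 proves the counts in the table, and Section 4 gives an example with two data points. Section 5 treats the random problem. We do not use the convergence theorems of [11].

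## 2. The conjugate gradient methods

### 2.1. Algorithms

We study (1.1) and (1.4) in exact arithmetic, without restarts, for fixed parameters

$$0<\sigma\le1/8,\qquad 0\le\rho\le1,\qquad \mu\ge0.$$

This includes the value $\sigma=0.1$ used in [11]. The choice $\rho=\mu=0$ gives DY and FR.

A step is **admissible** if $f(x_{k+1})\le f(x_k)$ and (1.3) holds. Every strong Wolfe step is admissible, and all steps below are assumed admissible. Such a step is **exact** if $g_{k+1}^Td_k=0$, and **loose** if (1.3) is an equality. For smooth $f$ bounded below, the first point of the ray with slope $\sigma g_k^Td_k$ gives a loose step, and it satisfies (1.2) for every $\delta\le\sigma$.

Multiplying $f$ by a positive constant does not change the possible iterates. We therefore measure accuracy by ratios of densities. We omit the absolute test $\|g_k\|_\infty\le10^{-6}$ of [11], which accepts any point far enough into the tail of a density.

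### 2.2. The length of the search direction

Let $N_k=-g_k^Td_k$ for MCB1 and $N_k=\|g_k\|^2$ for MCB2. Define

$$p_k=d_k/N_k,\qquad T_k=\|p_k\|^2,\qquad \eta_k=-g_k^Tp_k,\qquad v_k=g_{k+1}^Tp_k,$$

$$A_k=1+\mu|v_k|,\qquad \Pi_k=\prod_{j=0}^{k-1}A_j,\qquad e_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\|x_{k+1}-x_k\|.$$

The product $\Pi_k$ records the accumulated error of the line search. The next lemma is a two-sided, damped version of the recursions in [1, 3].

**Lemma 2.1.** *While the gradients are nonzero, $d_k$ is a descent direction, $2/3\le\eta_k\le4/3$ and $|v_k|\le1/6$. Moreover,*

$$T_{k+1}=\frac{T_k}{A_k^2}+\frac{\lambda_k}{\|g_{k+1}\|^2}\quad\text{with }\tfrac14\le\lambda_k\le2, \tag{2.1}$$

$$\|e_{k+1}-e_k\|\le\frac{4(2+\mu)}{\|g_{k+1}\|\sqrt{T_k}}. \tag{2.2}$$

*In particular, $T_k\ge T_0/\Pi_k^2$, where $T_0=\|g_0\|^{-2}$.*

*Proof.* We use induction and drop the index $k$ from $\nu,v,A$. Put $G=\|g_{k+1}\|$ and $u=\cos^2\theta_k=v^2/(T_kG^2)$. Then

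$$|\nu-1|\le u,\qquad (1-\nu)v\ge0,\qquad |v|\le\sigma\eta_k\le1/6.$$

For MCB2,

$$p_{k+1}=-g_{k+1}/G^2+(\nu/A)p_k,$$

so $|\eta_{k+1}-1|\le2|v|\le1/3$. For MCB1,

$$d_{k+1}=-g_{k+1}+\frac{\nu G^2}{A+v}p_k,\qquad N_{k+1}=G^2\,\frac{A+(1-\nu)v}{A+v}>0,$$

and $\eta_{k+1}=1$.

In both cases $p_{k+1}$ is $(\chi/A)p_k$ plus a multiple of $g_{k+1}$. Here $\chi=\nu$ for MCB2 and $\chi=\nu/(1+(1-\nu)v/A)$ for MCB1. Thus $(1-u)^2\le\chi\le1+u$. Splitting $p_{k+1}$ along and orthogonally to $g_{k+1}$ gives

$$T_{k+1}=\eta_{k+1}^2/G^2+\chi^2(1-u)T_k/A^2.$$

Since $1-5u\le\chi^2(1-u)\le1+u$ and $uT_k=v^2/G^2$, identity (2.1) holds with

$$\tfrac49-\tfrac5{36}\le\lambda_k\le\tfrac{16}9+\tfrac1{36}.$$

Inequality (2.2) is trivial if $G\sqrt{T_k}<1$. Otherwise $u\le1/36$, so $\nu\ge1/2$ and $\beta_k\|d_k\|\ge G^2\sqrt{T_k}/(2(2+\mu))$. Now use $\|e_{k+1}-e_k\|\le2G/(\beta_k\|d_k\|)$. ∎

Set $\sigma_-=\sigma_+=\sigma$ for MCB1, and $\sigma_-=2\sigma/3$, $\sigma_+=4\sigma/3$ for MCB2. Every step has $|v_k|\le\sigma_+$, and every loose step has $|v_k|\ge\sigma_-$.

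## 3. Iteration complexity

**Assumption 3.1.** The objective is $f=-e^{-V}$. A convex set $\Omega$ contains the iterates and a point $x^*$ with $V(x^*)=0$ and $\nabla V(x^*)=0$. On $\Omega$, the function $V$ is $C^2$ and $mI\preceq\nabla^2V\preceq LI$, where $m>0$.

**Assumption 3.2.** The ratio $\kappa=L/m$ satisfies $\kappa\sigma^2\le1/2$.

Strong convexity and the Hessian bound give

$$2mV\le\|\nabla V\|^2\le2m\kappa^2V\quad\text{on }\Omega. \tag{3.1}$$

Write $V_k=V(x_k)$, $P_k=e^{-V_k}$, $D_k=V_k-V_{k+1}$ and $q_k=-\nabla V(x_k)^Te_k$. For $0<\varepsilon\le1/2$ with $\varepsilon<V_0$, let

$$K=\min\{k:V_k\le\varepsilon\}.$$

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, an admissible step along any descent direction satisfies*

$$\ell_k\le\frac{2q_k}{m},\qquad \frac{q_k^2}{4L}\le D_k\le\frac{q_k^2}{2m}.$$

*It satisfies (1.2) whenever $\delta\le1/(8\kappa)$.*

*Proof.* Let $\phi(t)=V(x_k+te_k)$, so $\phi'(0)=-q_k$. Since $P_{k+1}\ge P_k$, condition (1.3) gives $|\phi'(\ell_k)|\le\sigma q_k$. The upper bounds follow from $\phi''\ge m$.

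Use $\phi'$ as the variable of integration in $D_k=-\int_0^{\ell_k}\phi'$. If $\phi'(\ell_k)\le0$, this gives $D_k\ge(1-\sigma^2)q_k^2/(2L)$. Otherwise it gives $D_k\ge q_k^2/(2L)-\sigma^2q_k^2/(2m)$. Both bounds are at least $q_k^2/(4L)$. Finally,

$$f(x_k)-f(x_{k+1})\ge P_kD_k\ge\frac{P_kq_k\ell_k}{8\kappa}=\frac{\alpha_k|g_k^Td_k|}{8\kappa}.\qquad∎$$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and put $\Gamma=9\kappa(1+\mu)^2$. Every admissible run of MCB1 or MCB2 has $K<\infty$ and*

$$\sum_{k<K}\Pi_k^2\le5\kappa\,mT_0\,(V_0/\varepsilon)^\Gamma. \tag{3.2}$$

*If $V_1\ge2\varepsilon$, then also*

$$\sum_{k<K}\Pi_k^2\ge e^{-2\Gamma-2}\,\varepsilon\,mT_0. \tag{3.3}$$

*Proof.* Put $Z_k=1/(mP_k^2T_k)$. Then $q_k^2=m\eta_k^2Z_k$, and Lemmas 2.1 and 3.1 give

$$Z_k/(9\kappa)\le D_k\le Z_k. \tag{3.4}$$

Let $k+1<K$. By (3.1), $\|g_{k+1}\|^2\ge2mP_k^2V_{k+1}$. Hence (2.1), (3.4) and Bernoulli's inequality give

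$$\frac{A_k^2T_{k+1}}{T_k}\le1+\frac{(1+\mu)^2Z_k}{V_{k+1}}\le1+\frac{\Gamma D_k}{V_{k+1}}\le\Big(\frac{V_k}{V_{k+1}}\Big)^\Gamma.$$

Therefore $\Pi_k^2T_k\le T_0(V_0/\varepsilon)^\Gamma$ for $k<K$. Also,

$$P_{k+1}^2-P_k^2\ge2D_kP_k^2\ge\frac2{9\kappa mT_k}.$$

As $P_k\le1$, we obtain $\sum_{k<K}1/T_k\le5\kappa m$. This proves (3.2). Since $\Pi_k\ge1$, it also proves that $K$ is finite.

For the lower bound, (2.1) and (3.4) give

$$Z_{k+1}\le A_k^2Z_ke^{-2D_k}\le(1+\mu)^2Z_ke^{-2Z_k/(9\kappa)}\le\Gamma.$$

Thus $D_k\le\Gamma$ for $1\le k<K$. For these $k$,

$$P_{k+1}^2-P_k^2\le2e^{2\Gamma}D_kP_k^2\le\frac{2e^{2\Gamma}}{mT_k}\le\frac{2e^{2\Gamma}\Pi_k^2}{mT_0}.$$

Sum this inequality and use $P_K^2-P_1^2\ge e^{-2\varepsilon}-e^{-4\varepsilon}\ge2\varepsilon e^{-2}$. ∎

**Corollary 3.1.** *Under Assumptions 3.1 and 3.2, fix $\kappa$ and $\varepsilon$, suppose $V_1\ge2\varepsilon$, and let $\Delta=V_0\to\infty$. Every admissible MCB run satisfies*

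$$\log\sum_{k<K}\Pi_k^2=2\Delta+O(\log\Delta). \tag{3.5}$$

*In particular:*

1. *If all steps are exact, or if $\mu=0$, then $K=\exp(2\Delta+O(\log\Delta))$.*
2. *If $\mu>0$, then $K\ge(\Delta-O(\log\Delta))/\log(1+\mu\sigma_+)$.*
3. *If $\mu>0$ and all steps are loose, then $K\le(\Delta+O(\log\Delta))/\log(1+\mu\sigma_-)$.*

*Proof.* By (3.1), $e^{2\Delta}/(2\kappa^2\Delta)\le mT_0\le e^{2\Delta}/(2\Delta)$. This gives (3.5). In the three cases use, respectively, $\Pi_k=1$, $\Pi_k\le(1+\mu\sigma_+)^k$ and $\Pi_k\ge(1+\mu\sigma_-)^k$. ∎

The methods containing the factor $1-|\cos\xi_k|$ need no line search errors to make progress.

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, every admissible run of NPRP, NHS, DPRP or DHS satisfies*

$$K\le2+V_0+200\kappa^3\log(V_0/\varepsilon).$$

*Steepest descent satisfies $K\le1+2\kappa\log(V_0/\varepsilon)$.*

*Proof.* Suppose $-g_k^Td_k/\|g_k\|^2\in[6/7,8/7]$, as holds for $k=0$. Each of the four denominators is then at least $\frac78|g_k^Td_k|$. With $G=\|g_{k+1}\|$, the inequality $1-|\cos\xi_k|\le\sin\xi_k$ gives

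$$0\le\beta_k\le\frac{8G^2\sin\xi_k}{7|g_k^Td_k|}.$$

By (1.3), $|\beta_kg_{k+1}^Td_k|\le G^2/7$, so the supposition holds for $k+1$. Next,

$$\|\nabla V(x_{k+1})\|\sin\xi_k\le\|\nabla V(x_{k+1})-\nabla V(x_k)\|\le2\kappa q_k.$$

It follows that $\beta_k\|d_k\|\le\frac{16}7\kappa e^{D_k}G$.

If $D_k\le1$, then $\|d_{k+1}\|\le8\kappa G$, and so $q_{k+1}\ge\|\nabla V(x_{k+1})\|/(10\kappa)$. Lemma 3.1 and (3.1) give $D_{k+1}\ge V_{k+1}/(200\kappa^3)$. At most $V_0$ indices have $D_k>1$. Hence at least $K-2-V_0$ of the steps $1,\dots,K-2$ multiply $V$ by at most $1-1/(200\kappa^3)$. Since $V_{K-1}>\varepsilon$, the first bound follows.

For steepest descent, Lemma 3.1 and (3.1) give $D_k\ge V_k/(2\kappa)$ at every step. ∎

**Remark 3.1.** Both theorems apply to the part of a run starting at $x_1$, with Assumption 3.1 required only for that part. Indeed, Lemma 2.1 and the descent estimate in the last proof use only (1.3). One replaces $V_0,V_1,T_0,\Pi_k,K$ by $V_1,V_2,T_1,\Pi_{k+1}/\Pi_1,K-1$.

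## 4. An explicit example

Take the Gaussian kernel estimate with bandwidth $1$ and the two data points $(\pm1/\sqrt2,0)$. It is proportional to $e^{-V}$, where

$$V(s,t)=\tfrac12(s^2+t^2)-\log\cosh(s/\sqrt2).$$

Assumptions 3.1 and 3.2 hold on $\mathbb R^2$ with $m=1/2$ and $L=1$. By Lemma 3.1, exact steps satisfy the conditions of [11], where $\delta=10^{-3}$ and $\sigma=0.1$.

**Proposition 4.1.** *Fix $0<\varepsilon\le1/40$ and use MCB1 or MCB2 with exact steps. From $x_0=(R,R)$, as $R\to\infty$,*

$$K=\exp\big(2R^2-\sqrt2R+O(\log R)\big).$$

*If $x_0$ is drawn from the estimated density itself, then $\Pr(K>k)=k^{-1/2+o(1)}$. In particular, $\mathbb EK=\infty$.*

*Proof.* Let $x_0=(s,t)$ with $3\le s\le t$. The first search line passes through $(\tau,0)$, where $\tau=\tanh(s/\sqrt2)/\sqrt2$. Its distance from the origin is

$$\frac{\tau t}{\sqrt{(s-\tau)^2+t^2}}\ge\frac\tau{\sqrt2}>0.48.$$

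Hence $V_1\ge0.48^2/4>2\varepsilon$, and Corollary 3.1 gives the first claim.

Since $V(x)=\|x\|^2/2+O(\|x\|)$, the event $V(x_0)>u$ has probability $e^{-u+o(u)}$. So does its intersection with $\{3\le s\le t\}$. The upper bound (3.2) holds everywhere, and the lower bound (3.3) holds on this region. Together they give the tail estimate. ∎

## 5. Application in mode function

### 5.1. The random problem

Up to a positive constant, both kernel estimates considered in [11] have the form

$$P(x)=\sum_{i=1}^nQ_i(x),\qquad Q_i(x)=e^{-W(x-X_i)},\qquad W(y)=\sum_{j=1}^n\psi(y_j/b).$$

In this section $y_j$ denotes a coordinate of a vector $y$. We minimize $f=-P$ and measure the error by

$$\mathcal E(x)=\log\big(\max P/P(x)\big).$$

**Assumption 5.1.** The points $X_1,\dots,X_n$ are independent $N(0,I_n)$ vectors, and $x_0=(a,\dots,a)$ with fixed $0<|a|\le1$. One of the following holds.

- **(G)** The kernel is Gaussian: $\psi(t)=t^2$ and $b=\sqrt2h$. The bandwidth $h$ may depend on the data and lies in a fixed compact subinterval of $(0,\infty)$.
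- **(E)** The kernel is the product Epanechnikov kernel: $e^{-\psi(t)}=(1-t^2)_+$ and $b=h$. The bandwidth is deterministic, and $20\sqrt{\log n}\le h\le n^{1/7}$.

The starting points in [11] have $a=0.545$ and $a=0.01$. Put

$$\Delta=(1+a^2)n/b^2,\qquad Y_i=x_0-X_i,\qquad \pi_i=Q_i(x_0)/P(x_0),\qquad \omega=1-\max_i\pi_i.$$

Below, $c,C>0$ are constants. All asymptotic estimates are for $n\to\infty$ and are uniform over admissible runs. Note that $\log n=o(\Delta)$.

**Lemma 5.1.** *Under Assumption 5.1, the following hold with probability tending to one.*

*(a) The quantities $\|X_i\|^2-n$, $x_0^TX_i$ and $X_i^TX_l$ $(i\ne l)$ are all $O(\sqrt{n\log n})$.*

*(b) Each $Y_i$ satisfies $\|Y_i\|_\infty\le3\sqrt{\log n}$ and $\|Y_i\|_6^6\le Cn$. It has at least $cn$ coordinates in each of $[1/2,1]$ and $[2,3]$.*

*(c) We have $\omega\le e^{-n^{1/5}}$. In case (G), also $\omega\ge e^{-C\sqrt{n\log n}}$.*

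*Proof.* Parts (a) and (b) follow from Gaussian, Bernstein and Hoeffding bounds and a union bound. For $\|Y_i\|_6^6$, Markov's inequality for the fourth central moment gives failure probability $O(n^{-2})$ for each $i$. Call the resulting event $\mathcal G$.

Let $\tau=1/(\sqrt n\log n)$ and define

$$\mathcal A_i=\mathcal G\cap\{W(Y_i)\le W(Y_l)\text{ for all }l\},$$

$$\mathcal B_i=\{0<W(Y_i)\le(1-\tau)W(Y_l)<\infty\text{ for all }l\ne i\}.$$

In case (G), these events do not depend on $h$. Since $W$ is convex and $W(0)=0$, the map $Y_i\mapsto(1-\tau)Y_i$ sends $\mathcal A_i$ into $\mathcal B_i$. On $\mathcal G$, the logarithm of its Jacobian times the Gaussian density ratio is

$$n\log(1-\tau)+\tau Y_i^T(Y_i-x_0)-\tfrac12\tau^2\|Y_i\|^2=O\big(\tau\sqrt{n\log n}+\tau^2n\big)=o(1).$$

Thus $\Pr(\mathcal B_i)\ge(1-o(1))\Pr(\mathcal A_i)$. The $\mathcal A_i$ cover $\mathcal G$ and the $\mathcal B_i$ are disjoint, so some $\mathcal B_i$ occurs with probability tending to one.

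On $\mathcal G\cap\mathcal B_i$, every other $W(Y_l)$ exceeds $W(Y_i)$ by at least $\tau n/(2b^2)\ge n^{3/14}/(2\log n)$. This gives the upper bound in (c). The lower bound follows from (a). ∎

From now on we work on this event and relabel the points so that $\pi_1=1-\omega$.

For both kernels, $W$ is $2/b^2$-strongly convex and $W(y)\ge\|y\|^2/b^2$. The function $e^{-W}$ is Lipschitz, and wherever it is differentiable,

$$\|\nabla e^{-W}(y)\|\le6b^{-2}\|y\|\,e^{-\|y\|^2/b^2}. \tag{5.1}$$

In case (E), this follows by differentiating the product and using $1-t^2\le e^{-t^2}$. We also write

$$\tfrac12b^2\nabla W(y)=y+z(y),$$

where $z=0$ in case (G) and $z(y)_j=y_j^3/(b^2-y_j^2)$ in case (E).

### 5.2. Lower bounds

The first step gains almost all of the log-density, but misses the nearby data point.

**Lemma 5.2.** *We have $\|g_0\|=e^{-\Delta+o(\Delta)}$ and $e_0=-Y_1/\|Y_1\|+o(1)$. Every admissible first step satisfies $P(x_1)=e^{-o(\Delta)}$. The distance $r=\|x_1-X_1\|$ is $o(\sqrt n)$, and*

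$$r\ge c\,\omega\sqrt n\ \text{ in case (G)},\qquad r\ge c\sqrt n/b^2\ \text{ in case (E)}.$$

*Proof.* The first search ray is $x_0-tw$, $t\ge0$, where

$$w=\sum_i\pi_i\big(Y_i+z(Y_i)\big),\qquad g_0=2b^{-2}P(x_0)w.$$

In case (E), Lemma 5.1(b) shows that every vector $y=Y_i-tw$, $0\le t\le3$, has $\|y\|_\infty\le2b/3$ and $\|y\|_6^6=O(n)$. Hence $\|z(y)\|=O(\sqrt n/b^2)$. In both cases, therefore, $\|z(y)\|=o(\sqrt n)$ and $b^2W(y)=\|y\|^2+o(n)$ for these vectors. Also $w=Y_1+o(\sqrt n)$.

Since $Y_i^TY_l=(a^2+\mathbf 1_{i=l})n+o(n)$, we have, uniformly on $[0,3]$,

$$\frac d{dt}W(Y_i-tw)=\frac{2n}{b^2}\big((1+a^2)t-a^2-\mathbf 1_{i=1}+o(1)\big).$$

Thus every ratio $Q_i/Q_1$, $i\ne1$, decreases along this segment. For $U(t)=-\log P(x_0-tw)$, it follows that

$$U'(t)=2\Delta(t-1+o(1)),\qquad U(t)=\Delta\big((t-1)^2+o(1)\big)\qquad(0\le t\le3).$$

This proves the claims about $g_0$ and $e_0$.

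For $t\ge3$, every $\|Y_i-tw\|$ is at least $(2-o(1))\|Y_1\|$, so $U(t)>U(0)$. The accepted value $t_1$ therefore lies in $[0,3]$. Admissibility means

$$U(t_1)\le U(0),\qquad |U'(t_1)|\le\sigma e^{U(t_1)-U(0)}|U'(0)|.$$

These conditions first give $|t_1-1|\le1/8+o(1)$. Then $U(0)-U(t_1)\ge\Delta/2$, and hence

$$|U'(t_1)|\le e^{-\Delta/3},\qquad t_1=1+o(1). \tag{5.2}$$

So $P(x_1)=e^{-o(\Delta)}$ and $r=o(\sqrt n)$.

Let $w^\perp$ be the component of $w$ orthogonal to $Y_1$. The distance from $X_1$ to the search line is $\|w^\perp\|\|Y_1\|/\|w\|$, so $r\ge(1-o(1))\|w^\perp\|$.

In case (G), $w=Y_1+\sum_{i\ge2}\pi_i(X_1-X_i)$. The component of $X_1$ orthogonal to $Y_1$ is

$$v=\frac{a^2X_1+x_0}{1+a^2}+o(\sqrt n).$$

It satisfies $v^T(X_1-X_i)=a^2n/(1+a^2)+o(n)$ for every $i\ge2$. Hence $v^Tw\ge c\omega n$ and $\|w^\perp\|\ge c\omega\sqrt n$.

In case (E), put $y=Y_1$. By Lemma 5.1(c), $w=y+z(y)+o(1)$. If $y_j\in[1/2,1]$ and $y_l\in[2,3]$, then

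$$y_jz(y)_l-y_lz(y)_j\ge3/b^2.$$

There are at least $cn^2$ such pairs. Lagrange's identity gives $\|w^\perp\|\ge c\sqrt n/b^2$. ∎

**Theorem 5.1.** *Let Assumption 5.1 hold and fix $\gamma\in(0,1/2)$. With probability tending to one, the following is true for every admissible run of MCB1 or MCB2. If $k\ge1$ and*

$$\sum_{j<k}\Pi_j\le e^{(1-\gamma)\Delta}, \tag{5.3}$$

*then $g_k\ne0$ and*

$$\sum_{j=1}^{k-1}\ell_j\le e^{-\gamma\Delta/2},\qquad
\mathcal E(x_k)\ge-\log P(x_k)\ge\begin{cases}e^{-n^{2/3}}&\text{in case (G)},\\ c\,n/h^6&\text{in case (E)}.\end{cases} \tag{5.4}$$

*Proof.* Any point with $P(x)\ge P(x_1)$ lies within distance

$$R=b\sqrt{\log(n/P(x_1))}=o(\sqrt n)$$

of a data point. Let $B_i$ be the closed ball of radius $R$ about $X_i$. On $B_1$, we have $\|x-X_i\|^2=(2+o(1))n$ for $i\ne1$. By (5.1), the function $P-Q_1$ and its Lipschitz constant on $B_1$ are bounded by

$$\zeta=e^{-(2+o(1))n/b^2}\le e^{-\Delta+o(\Delta)}.$$

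The last inequality uses $|a|\le1$. Lemmas 5.1 and 5.2 also give $r\ge e^{-o(\Delta)}$.

We prove by induction, for $1\le j<k$, that

$$\ell_j+\|e_j-e_{j-1}\|\le\Pi_j\,e^{-(1-\gamma/2)\Delta}. \tag{5.5}$$

Assume this for all smaller indices. By (5.3), $\|x_j-x_1\|\le e^{-\gamma\Delta/2}\le r/2$. Since $P(x_j)\ge P(x_1)$, we have $x_j\in B_1$. Moreover,

$$Q:=Q_1(x_j)\ge\frac{P(x_1)}2,\qquad \|g_j\|\ge\frac{Qr}{b^2}-\zeta\ge e^{-o(\Delta)}. \tag{5.6}$$

Lemma 2.1 now gives

$$\|e_j-e_{j-1}\|\le\Pi_je^{-\Delta+o(\Delta)},$$

and consequently $\|e_j-e_0\|=o(1)$.

For $i\ne1$, we have $Y_1^T(X_i-X_1)=n+o(n)$. Thus $e_j^T(x-x_j)<0$ for every $x\in B_i$. The search ray misses all the other balls, so $x_{j+1}\in B_1$.

Let $s=|g_j^Te_j|$. By Lemma 2.1, $s\le\frac43\Pi_j\|g_0\|$. Since $P(x_{j+1})\ge P(x_j)$, we have $Q_1(x_{j+1})\ge Q-\zeta\ell_j$, where $\zeta\ell_j/Q\le2R\zeta/Q\le1/2$. Together with strong convexity of $W$, this gives

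$$-\frac{2\zeta\ell_j}Q\le\log\frac{Q_1(x_{j+1})}Q\le\frac{(s+\zeta)\ell_j}Q-\frac{\ell_j^2}{b^2}.$$

Therefore

$$\ell_j\le b^2(s+3\zeta)/Q\le\Pi_je^{-\Delta+o(\Delta)}.$$

None of the $o(\Delta)$ terms depends on $j$, so (5.5) follows for large $n$.

Summing (5.5) proves the first part of (5.4). The derivation of (5.6) now applies at $j=k$ as well. It gives $g_k\ne0$, $x_k\in B_1$ and $\|x_k-X_1\|\ge r/2$. Hence

$$P(x_k)\le e^{-r^2/(4b^2)}+\zeta. \tag{5.7}$$

Insert the lower bounds on $r$ and use $\max P\ge1$. ∎

**Corollary 5.1.** *In the setting of Theorem 5.1, (5.4) holds in each of the following ranges.*

1. *For $1\le k\le(1-2\gamma)\Delta/\log(1+\mu\sigma_+)$, if $\mu>0$, under every admissible search.*
2. *For $1\le k\le e^{(1-2\gamma)\Delta}$, if $\mu=0$, under every admissible search.*
3. *For $1\le k\le e^{(1-2\gamma)\Delta}$, if the steps are exact or, more generally, if*
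$$|g_{j+1}^Td_j|\le n\,\ell_j\,|g_j^Td_j|\qquad(j\ge1).$$

*Proof.* The first two cases follow from $\Pi_j\le(1+\mu\sigma_+)^j$. In the third, suppose that (5.3) holds for $k$. Then

$$\sum_{j=1}^{k-1}|v_j|\le\tfrac43ne^{-\gamma\Delta/2}=o(1),$$

so $\Pi_k\le2(1+\mu)$. Hence (5.3) holds for $k+1$ within the stated range. ∎

Thus the exponential bound also holds when the relative error of the line search is proportional to the length of the step.

**Remark 5.1.** These slow runs satisfy (1.2) with $\delta=10^{-3}$. For the first step this follows from Lemma 5.2. In the ball of radius $e^{-\gamma\Delta/2}$ about $x_1$, all kernels are smooth, and $P-Q_1$ and its first two derivatives are $e^{-\Omega(\Delta)}$. The Hessian of $-\log P$ there lies between $b^{-2}I$ and $10b^{-2}I$. The proof of Lemma 3.1 therefore applies to the stalled steps with $\kappa=10$.

In case (E), the stalled error tends to infinity. In case (G), it is typically small, but a fixed accuracy is still exponentially expensive on average.

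**Corollary 5.2.** *In case (G), the expected number of exact MCB steps needed to reach $P(x_k)\ge\frac12\max P$ is at least $e^{cn}$ for large $n$.*

*Proof.* Return to the original labels and write $X_n=Z(1,\dots,1)/\sqrt n+X^\perp$, with $Z\sim N(0,1)$ independent of $X^\perp$. With probability tending to one, Lemma 5.1 holds for the first $n-1$ points, by the same proof, and part (a) holds with $X^\perp$ in place of $X_n$. Condition on such values. Then

$$\|Y_n\|^2-\min_{i<n}\|Y_i\|^2=Z^2-2a\sqrt nZ+O(\sqrt{n\log n}),$$

where the last term does not depend on $Z$.

This difference lies in $[\sqrt{\log n},2\sqrt{\log n}]$ for an interval of values of $Z$ of length at least $n^{-1/2}$, contained in $|Z|\le C\sqrt{\log n}$. That event has probability at least $n^{-C'}$ for some constant $C'$. On it, part (a) still holds, $\omega\to0$ and $\omega\ge n^{-o(1)}$.

In case (G), the proofs of Lemma 5.2 and (5.7) use only part (a) and $e^{-o(n)}\le\omega=o(1)$. They now give $r\ge n^{1/2-o(1)}$ and $P(x_k)=o(1)$ for all $k\le e^{\Delta/2}$. Multiplying this count by $n^{-C'}$ proves the claim. ∎

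### 5.3. Sharpness and comparison

Call a step **local** if $f\le f(x_k)$ on the whole segment $[x_k,x_{k+1}]$. Steps to the first stationary point of the ray, or to its first loose point, are local.

**Theorem 5.2.** *In case (G), the following holds with probability tending to one. The function $P$ has a unique maximizer $x^*$ on the ball $\Omega$ of radius $\sqrt n/10$ about $X_1$. Put $V=\log(P(x^*)/P)$. For a run with local admissible steps, let $K$ be the first index $k\ge1$ with $V(x_k)\le V(x_1)/4$. Then MCB1 and MCB2 satisfy*

$$\log\sum_{k<K}\Pi_k^2=(2+o(1))\Delta.$$

*In particular, exact steps give*

$$K=\exp\Big(\frac{(1+a^2+o(1))\,n}{h^2}\Big).$$

*For MCB1 with $\mu>0$, the smallest possible count is $(1+o(1))\Delta/\log(1+\mu\sigma)$, and loose steps attain it. For NPRP, NHS, DPRP and DHS, every such run has $K\le300$.*

*Proof.* On $\Omega$, all ratios $Q_i/Q_1$, $i\ne1$, are at most $e^{-cn}$. Also

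$$\nabla^2V=2b^{-2}I-4b^{-4}S,$$

where $S$ is the covariance of the data under the weights $Q_i/P$. Thus $\|S\|=o(1)$, and $V$ is strongly convex on $\Omega$ with $\kappa=1+o(1)$.

On the boundary of $\Omega$, we have $P\le2e^{-n/(100b^2)}<P(x_1)$. Hence $x^*$ is interior, and local steps from $x_1$ never leave $\Omega$. Since $1\le P(x^*)\le1+o(1)$, dividing $f$ by $P(x^*)$ affects none of our estimates. Remark 3.1 therefore applies.

We have $x_0-w=X_1+o(1)$, so $U(1)\le o(1)$. Convexity of $U$ between $1$ and $t_1$, together with (5.2), gives $V_1=o(1)$. By (5.4), $V_1\ge e^{-n^{2/3}}$.

For the MCB methods, (2.1), Lemma 5.2 and (5.6) give $T_1=e^{2\Delta+o(\Delta)}$. Then (3.4) gives $V_1-V_2\le e^{-2\Delta+o(\Delta)}\le V_1/2$. Apply Theorem 3.1 from $x_1$ with $\varepsilon=V_1/4$. Since $\log(1/\varepsilon)=o(\Delta)$, this proves the first formula. The counts follow as in Corollary 3.1.

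For the other four methods, Theorem 3.2 gives $K\le3+200\log4+o(1)<300$. ∎

**Remark 5.2.** Gaussian likelihood cross-validation is covered by case (G). At a maximizer of the leave-one-out likelihood, differentiation in $h$ shows that $nh^2$ is a weighted average of the numbers $\|X_i-X_l\|^2$, $i\ne l$. Lemma 5.1(a) gives $h^2=2+o(1)$. With $a=0.545$, the count for exact local steps is $e^{(0.6485\ldots+o(1))n}$.

Finally, the random problem itself is easy. The iteration below is mean shift [8] in case (G).

**Proposition 5.1.** *Under Assumption 5.1, start the iteration $x\mapsto x+\frac12b^2\nabla\log P(x)$ at $x_0$. With probability tending to one, it reaches $\mathcal E\le e^{-cn}$ in two steps in case (G), and $\mathcal E\le1/n$ in $O(\log n)$ steps in case (E).*

*Proof.* Write $y=x-X_1$. Consider the region $\|y\|\le\sqrt n/10$, with the additional condition $\|y\|_\infty\le b/2$ in case (E). The first step gives $y=-z(Y_1)+o(1)$, which lies in this region.

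There $Q_1\ge e^{-2\|y\|^2/b^2}\ge e^{-n/(50b^2)}$, while the other kernels and their gradients are at most $e^{-1.6n/b^2}$. The iteration is therefore

$$y\mapsto-z(y)+O(e^{-n/b^2}).$$

We have $z=0$ in case (G), and $|z(y)_j|\le|y_j|/3$ in case (E). So the region is invariant, and $y$ contracts up to the displayed error.

No point is within $0.7\sqrt n$ of two data points. Hence $\max P\le1+ne^{-0.49n/b^2}$ and

$$\mathcal E(x)\le2\|y\|^2/b^2+ne^{-0.49n/b^2}.$$

Both claims follow. ∎

## 6. Conclusion

The results of [11] cannot be strengthened to an iteration bound for relative accuracy that is polynomial in the dimension and valid for all strong Wolfe searches. This fails even in expectation on the random mode problem studied there. The cause is identity (2.1): the MCB directions retain the size of the small initial gradient, and the damping term removes it only through errors of the line search.

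For the Gaussian kernel and local steps, NPRP and NHS reduce the error left by the first step fourfold in a bounded number of iterations. The MCB methods need at least linearly many iterations, and exponentially many under exact search.

The results on the random problem are asymptotic and use relative accuracy, so they do not contradict the finite tables in [11]. For the Epanechnikov kernel, we have not determined the sharp exponent or treated a cross-validated bandwidth.
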